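\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks
\title{Same game, different sample complexity:\\ Simultaneous and best-response training of transport GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative adversarial networks (GANs) have been observed to generalize better when the two players are updated together than when the discriminator is trained to completion at every step. The theoretical support for this consists mostly of comparisons between upper bounds. In this paper, we prove a separation with sharp rates for the optimal transport GAN, with an arbitrary map as the generator and a discriminator restricted only in its curvature. For $s$-smooth positive densities on the torus of dimension $d\ge5$, the last iterate of gradient descent ascent (GDA), run with equal constant stepsizes for a prescribed number of steps, has Wasserstein error $O(n^{-(s+1)/(2s+d)})$. This is minimax optimal among all estimators. On the same game, best-response training has error of order $n^{-1/d}$, however smooth the density is. The corresponding excess risks are $n^{-(s+2)/(2s+d)}$, which is again optimal, and $n^{-2/d}$. In high dimension the gap is exponential. GDA learns Gaussians to constant normalized accuracy from $O(d)$ samples, whereas best-response training needs $e^{\Omega(d)}$ samples even if an oracle chooses when to stop.
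\end{abstract}

\section{Introduction}
A GAN learns a distribution by solving a zero-sum game between a generator and a discriminator. The usual justification of the method lets the discriminator play a best response, so that the generator descends a divergence from the data. In practice the two players take gradient steps together, and this is often regarded as a cheap approximation of best-response training.

\citet{FO} argued that simultaneous training is in fact statistically preferable. Their GANs overfitted with a hundred discriminator steps per generator step and did not overfit with one. They also derived a smaller stability bound for gradient descent ascent (GDA) than for its best-response counterpart GDmax. Two upper bounds cannot show that one algorithm is better than another, however, and a stability bound does not show that a distribution has been learned. We therefore ask how many samples each algorithm needs in order to learn. Our answer is the following:
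\begin{quote}
\emph{On a single GAN objective, simultaneous training can be statistically optimal while best-response training suffers the curse of dimensionality.}
\end{quote}

We study the optimal transport GAN \citep{Makkuva,Rout}, which adds a quadratic transport cost to the linear discriminator loss of the Wasserstein GAN. The generator is an arbitrary square-integrable map. The discriminator is a kernel model with bounded curvature and no bound on its norm. Neither class depends on the sample size $n$. The two algorithms use the same rule to update the generator and differ only in how they update the discriminator. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & GDA & Best response & Minimax rate\\
\midrule
$W_2$ error, $s$-smooth densities & $n^{-\frac{s+1}{2s+d}}$ & $n^{-1/d}$ & $n^{-\frac{s+1}{2s+d}}$\\[2pt]
Excess risk, $s$-smooth densities & $n^{-\frac{s+2}{2s+d}}$ & $n^{-2/d}$ & $n^{-\frac{s+2}{2s+d}}$\\[2pt]
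Samples to learn a Gaussian in $\R^d$ & $O(d)$ & $e^{\Omega(d)}$ & \\
\bottomrule
\end{tabular}
\caption{Theorems \ref{thm:smooth}--\ref{thm:gauss} specify the stepsizes and stopping rules covered by each entry.}\label{tab}
\end{table}

The positive results come from a Lyapunov function for GDA that needs no separation of time scales. It shows that after time $\tau$ the discriminator obeys the basic inequality of a ridge estimator with penalty $1/\tau$, and that the generator keeps up with it. The negative results for smooth densities come from the fact that a best response always overfits the sample by order $n^{-2/d}$. This property is linear in the discriminator, so it survives averaging over iterations. A function of bounded curvature can overfit that much only if its gradient has size $n^{-1/d}$, and this gradient drives the generator away from the truth. Our contributions are:
\begin{itemize}
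\item A global oracle inequality for the last iterate of GDA with equal constant stepsizes,
\item Minimax optimal rates for GDA in Wasserstein distance and in excess risk,
\item Tight lower bounds showing that best-response training gains nothing from smoothness,
\item An exponential separation of the two sample complexities in high dimension.
\end{itemize}

\section{Related Work}
\textbf{Generalization of minimax learners:} The stability analysis of \citet{FO} was developed further by \citet{Lei}, \citet{Bassily} and \citet{Zeng}, and was applied to free adversarial training by \citet{Cheng}. \citet{OPZZ} showed that one should control the excess worst-case risk, which they call the primal gap, and we use that criterion. They also gave a scalar example, with an objective and a feasible set that scale with $n$, in which GDA does better than GDmax. Our game does not change with $n$, and we determine the rate of both algorithms. The idea that simultaneous play regularizes GANs is due to \citet{Schafer}.

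\medskip\noindent
\textbf{Statistical rates for GANs and transport maps:} Minimax rates under adversarial and Wasserstein losses were found by \citet{Liang} and \citet{NWB}, among others. GAN estimators are known to attain such rates \citep{Liang,Steph}, and there is a parallel theory for transport maps \citep{HR,Manole,Divol}. Those estimators solve an optimization problem exactly, with a function class or a smoothing level adapted to the target. The closest result on training dynamics is that of \citet{YangE}. They show that early stopping escapes the curse of dimensionality when the generator is a density updated linearly. To our knowledge, Theorem~\ref{thm:smooth} is the first minimax optimal guarantee for the iterates of GDA with a pushforward generator.

\medskip\noindent
\textbf{Failure of optimal discriminators:} \citet{Arora} observed that the empirical Wasserstein distance does not generalize. \citet{Feizi} showed that the solution of a quadratic-cost GAN with an unconstrained discriminator converges slowly on Gaussian data, and \citet{Stanczuk} argued that Wasserstein GANs succeed because their discriminators are not optimal. Our lower bounds follow these ideas. They apply to whole training trajectories, in a game where GDA provably succeeds.

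\medskip\noindent
\textbf{Tools:} Smooth and strongly convex potentials were used by \citet{Paty}. The quadratic growth of the semi-dual and the stability of transport maps are standard \citep{HR,Makkuva,Manole}. Comparing an early-stopped method with a penalized estimator is classical in minimization \citep{RWY,VKR}. Our Lyapunov function is a discrete-time version of the mixed potential of \citet{BM}; see also \citet{FP}. We prove the forms of these tools that we need.

\section{Preliminaries}
We write $Q\varphi=\int\varphi\,dQ$. The sample $S=(y_1,\dots,y_n)$ is drawn i.i.d.\ from $P$ and has empirical measure $P_n$. Let $Z\sim\nu$ be a latent variable in $\R^d$. A generator is any $G\in L^2(\nu;\R^d)$. We denote its norm by $\|G\|$ and the law of $G(Z)$ by $\mu_G$.

Fix $0<\alpha<1<\beta$. A function $D$ on $\R^d$ is \emph{admissible} if $\psi_D(x):=|x|^2/2-D(x)$ is $\alpha$-strongly convex and has a $\beta$-Lipschitz gradient. Let $\cD$ be a convex set of admissible functions that contains $0$, and let $H$ be a reproducing kernel Hilbert space with kernel $k$. The discriminator ranges over $\Theta=\cD\cap H$, which we assume is closed in $H$. The objective is
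\begin{equation}\label{eq:obj}
f(G,D;y)=D(y)-\E\,D(G(Z))+\tfrac12\E|G(Z)-Z|^2 .
\end{equation}
Let $R(G,D)$ and $R_S(G,D)$ be its averages over $y\sim P$ and $y\sim P_n$. The worst-case risks are
\[
R(G)=\sup_{D\in\Theta}R(G,D),\qquad R_S(G)=\sup_{D\in\Theta}R_S(G,D).
\]
The objective is affine in $D$, and it is $\alpha$-strongly convex and $\beta$-smooth in $G$. Hence $R_S(G)$ has a unique minimizer $\widehat G$. The gradients of $R_S(G,D)$ in $L^2(\nu)$ and in $H$ are
\[
g(G,D)=G-\id-\nabla D\circ G,\qquad \xi_S(G)=\frac1n\sum_{i=1}^n k(y_i,\cdot)-\E\,k(G(Z),\cdot).
\]
All algorithms start from $G_0=\id$, and GDA starts from $D_0=0$. With $\Pi_\Theta$ the projection in $H$, the updates are
\begin{align*}
\text{GDA:}\quad & G_{t+1}=G_t-\eta\, g(G_t,D_t), && D_{t+1}=\Pi_\Theta\bigl(D_t+\eta\,\xi_S(G_t)\bigr),\\
\text{GDmax:}\quad & G_{t+1}=G_t-\eta_t\, g(G_t,D_t), && D_t\in\Theta,\quad R_S(G_t,D_t)\ge R_S(G_t)-\delta,\\
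\text{PPmax:}\quad & G_{t+1}=\arg\min_G\Bigl\{R_S(G)+\tfrac1{2\eta_t}\|G-G_t\|^2\Bigr\}.
\end{align*}
GDmax and its proximal version PPmax are the best-response methods. The tolerance $\delta$ allows inexact maximization, and our lower bounds hold for every choice of $D_t$ within that tolerance.

\begin{assumption}\label{a1}
For some $M$, we have $\E|Z|^4\le M^4$ and $|\nabla D(0)|\le M$ for all $D\in\cD$. Every $\varphi\in H$ is continuously differentiable with $|\nabla\varphi(x)|\le M(1+|x|)\|\varphi\|_H$.
\end{assumption}
\begin{assumption}\label{a2}
There is $D^*\in\cD$, not necessarily in $H$, such that $P=\mu_{G^*}$ for $G^*=(\nabla\psi_{D^*})^{-1}$.
\end{assumption}
Thus $G^*$ is the optimal transport map from $\nu$ to $P$. We measure error by the Wasserstein distance $W_2(\mu_G,P)\le\|G-G^*\|$ and by the excess risk $\cE(G)=R(G)-R(G^*)$. Throughout, $\ell=\beta+M(1+2M/\alpha)$, and the stepsize of GDA is any constant $0<\eta\le\alpha/(3\ell^2)$.

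\section{An Oracle Inequality for Simultaneous Training}
For $\tau>0$ and $Y\sim P$, define
\[
\|\varphi\|_\nabla^2=\E|\nabla\varphi(Y)|^2,\qquad
\|\varphi\|_\tau^2=\|\varphi\|_\nabla^2+\frac{\|\varphi\|_H^2}{\tau},\qquad
\cN(\tau)=\E\sup_{\|\varphi\|_\tau\le1}\bigl(\varphi(Y)-P\varphi\bigr)^2 .
\]
The quantity $\cN(\tau)$ plays the role of the effective dimension of the discriminator at time $\tau$.

\begin{thm}\label{thm:oracle}
Under Assumptions \ref{a1} and \ref{a2}, for every $T\ge1$ and $\tau=\eta T$, the last iterate of GDA satisfies
\[
\E\|G_T-G^*\|^2\le C\inf_{D\in\Theta}\Bigl\{\|D-D^*\|_\nabla^2+\frac{1+\|D\|_H^2}{\tau}\Bigr\}+C\,\frac{\cN(\tau)}n .
\]
Moreover $\cN(\tau)\le C\tau$. The constant $C$ depends only on $\alpha,\beta,M$.
\end{thm}
\begin{proof}See Appendix \ref{app:oracle}.\end{proof}

The complexity of $\Theta$ does not appear in this bound, nor does any complexity measure of the generator class.

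\begin{remark}
Multiplying the kernel by $r$ multiplies the discriminator's stepsize by $r$ and changes only $M$ and the scale of $\|\cdot\|_H$. The theorem therefore covers every fixed ratio of the two stepsizes.
\end{remark}

\section{Generalization Analysis for Smooth Densities}\label{sec:torus}
In this section the data lie on the torus $\mathbb T^d=\R^d/\mathbb Z^d$ with $d\ge5$, and $W_2$ uses the torus metric. The latent law $\nu$ is uniform on $[0,1)^d$, and $\cD$ consists of all periodic admissible functions. For a non-integer $s>0$ and $L>1$, let $\cP_s$ be the set of distributions with a density $p\ge1/L$ and H\"older norm $\|p\|_{C^s}\le L$. We take $H$ to be the Sobolev space $H^m(\mathbb T^d)$ for any fixed $m>\max\{d/2+1,s+2\}$.

We use the regularity theorem for periodic optimal transport \citep{Cordero}; see \citet{Manole} for the quantitative form. It provides $\Lambda=\Lambda(d,s,L)\ge1$ such that every $P\in\cP_s$ has a periodic $D^*$ with $\|D^*\|_{C^{s+2}}\le\Lambda$ for which $\nabla\psi_{D^*}$ pushes $P$ to $\nu$ on the torus and $\Lambda^{-1}I\preceq\nabla^2\psi_{D^*}\preceq\Lambda I$. The lower Hessian bound follows from the upper one because $\det\nabla^2\psi_{D^*}=p$. We fix any $\alpha\le1/(2\Lambda)$ and $\beta\ge\Lambda+\alpha$. Then
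\begin{equation}\label{eq:slack}
D^*+\varphi\in\cD\quad\text{for every periodic $\varphi$ with an $\alpha$-Lipschitz gradient.}
\end{equation}
Assumption \ref{a1} holds by Sobolev embedding and because periodic functions of bounded curvature have bounded gradients. Since all discriminators are periodic, we may lift $P$ to the law of $G^*(Z)$, and then Assumption \ref{a2} holds. In this section the constants $c,C>0$ depend only on $d,s,L,m,\alpha,\beta$.

\begin{thm}\label{thm:smooth}
Let $T=\lceil n^{2(m-1)/(2s+d)}/\eta\rceil$. For every $P\in\cP_s$, GDA satisfies
\[
\E\max_{T\le t\le2T}W_2(\mu_{G_t},P)\le Cn^{-\frac{s+1}{2s+d}},\qquad
\E\,\frac1T\sum_{t=T}^{2T-1}\cE(G_t)\le Cn^{-\frac{s+2}{2s+d}} .
\]
Both rates are optimal: every estimator $G$, possibly randomized, satisfies
\[
\sup_{P\in\cP_s}\E\, W_2(\mu_G,P)\ge cn^{-\frac{s+1}{2s+d}},\qquad \sup_{P\in\cP_s}\E\,\cE(G)\ge cn^{-\frac{s+2}{2s+d}} .
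\]
\end{thm}
\begin{proof}See Appendix \ref{app:smooth}.\end{proof}

We now replace the discriminator's gradient step by a best response. The next theorem bounds the same time average from below, for every target in the class.

\begin{thm}\label{thm:window}
For every $P\in\cP_s$, the following holds with probability at least $0.9$. For every run of GDmax with $\delta\le cn^{-2/d}$ and stepsizes $\eta_t\in(0,1]$, and every finite interval $I$ of iterations with $\sum_{t\in I}\eta_t\ge4$,
\[
\frac{\sum_{t\in I}\eta_t\,\cE(G_t)}{\sum_{t\in I}\eta_t}\ge cn^{-2/d}.
\]
The stepsizes and the interval may depend on $S$ and $P$, and the initial generator may be arbitrary.
\end{thm}
\begin{proof}See Appendix \ref{app:window}.\end{proof}

In particular, GDmax cannot stay near the true generator even if it is started there. We next turn to the Wasserstein error, first for the empirical solution $\widehat G$ and then for early-stopped or averaged iterates.

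\begin{thm}\label{thm:schedule}
\begin{enumerate}
\item For every $P\in\cP_s$, we have $W_2(\mu_{\widehat G},P)\ge cn^{-1/d}$ with probability at least $0.9$. Conversely, $\E\,W_2(\mu_{\widehat G},P)\le Cn^{-1/d}$ and $\E\,\cE(\widehat G)\le Cn^{-2/d}$.
\item Run PPmax with arbitrary stepsizes, or GDmax with $\eta_t,\delta\le cn^{-2/d}$. Let $\bar G$ be a finite convex combination of the iterates. Suppose that the stepsizes and weights are fixed before the data are seen; they may depend on $n$ and on the class $\cP_s$. Then
\[
\sup_{P\in\cP_s}\E\,W_2(\mu_{\bar G},P)\ge cn^{-1/d},\qquad \sup_{P\in\cP_s}\E\,\cE(\bar G)\ge cn^{-2/d}.
\]
\end{enumerate}
\end{thm}
\begin{proof}See Appendix \ref{app:schedule}.\end{proof}

To reach Wasserstein error $\epsilon$, these methods need order $\epsilon^{-d}$ samples. GDA needs order $\epsilon^{-2-(d-2)/(s+1)}$, which is smaller for every $s>0$ and is at most $\epsilon^{-3}$ once $s\ge d-3$.

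\section{Generalization Analysis in High Dimension}
The constants of the previous section depend on $d$. We now give a separation with absolute constants. Let $\nu=N(0,I/d)$, so that $\E|Z|^2=1$. Set $\alpha=1/4$ and $\beta=2$, and let $\cD$ consist of all admissible $D$ with $\nabla D(0)=0$. The kernel is the sum of a quadratic and a Mat\'ern kernel,
\[
k(x,y)=\ip xy^2+(1+|x-y|)e^{-|x-y|}.
\]
Its space $H$ is the direct sum of the quadratic forms, with the Frobenius norm, and the Sobolev space $H^{(d+3)/2}(\R^d)$, with the Mat\'ern norm. The target is $P=N(0,A^2/d)$ for an unknown symmetric matrix $A$ with $2I\preceq A\preceq4I$. The initial error $W_2(\nu,P)$ lies between $1$ and $3$.

\begin{thm}\label{thm:gauss}
There are absolute constants $c,C>0$ such that the following hold for all $d$ and $A$.
\begin{enumerate}
\item GDA with $T=\lceil\sqrt{nd}/\eta\rceil$ satisfies $\E\,W_2^2(\mu_{G_T},P)\le C\sqrt{d/n}$.
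\item Suppose that $2n\le e^{cd}$. With probability at least $1-e^{-d/4}$, every finite convex combination $\bar G$ of the iterates of PPmax with arbitrary stepsizes, or of GDmax with $\eta_t,\delta\le c$, satisfies $W_2(\mu_{\bar G},P)\ge1/2$. The stepsizes and weights may depend on $S$ and $P$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix \ref{app:gauss}.\end{proof}

The proof shows that when $\log n=o(d)$, the empirical solution $\widehat G$ is close to $z\mapsto z/2$ whatever $A$ is. Best-response training thus shrinks the generated distribution when it should expand it. A discriminator within a small constant of optimal is enough to cause the failure.

\section{Limitations}
The transport cost and the curvature constraint make \eqref{eq:obj} convex-concave. Without some regularization, GDA need not converge even for the simplest GANs \citep{Mescheder}. We update the generator in function space and assume exact latent expectations and projections, so the theorems do not cover finite neural networks. The guarantees for GDA require a finite horizon. The lower bounds concern the game as stated, and do not apply if a penalty on $\|D\|_H$ tuned to $n$ is added to it. Finally, on the torus we do not exclude that an isolated best-response iterate selected using the data is accurate, or that a large-step run of GDmax has an accurate isolated iterate or average. Theorem \ref{thm:gauss} does cover data-dependent selection.

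\appendix
\section{Proofs}

\subsection{Basic Lemmas for the Transport Game}
Let $R^*=\frac12\|G^*-\id\|^2$, $J(D)=\min_GR(G,D)$ and $J_S(D)=\min_GR_S(G,D)$. Then $J_S(D)=J(D)+(P_n-P)D$.

\begin{lemma}\label{lem:basic}
For all $D\in\cD$ and all $G$, we have $R(G^*,D)=R^*$ and
\begin{gather}
\frac{\|D-D^*\|_\nabla^2}{2\beta}\le R^*-J(D)\le\frac{\|D-D^*\|_\nabla^2}{2\alpha},\label{eq:semidual}\\
\alpha\|G-G^*\|\le\bigl\|g(G,D)+\nabla(D-D^*)\circ G^*\bigr\|\le\beta\|G-G^*\|.\label{eq:grad}
\end{gather}
If $\nabla\varphi$ is $\beta$-Lipschitz, $Y\sim P$, and $X$ is a random vector with $\E|X-Y|^2=e^2$, then
\begin{equation}\label{eq:taylor}
|\E\varphi(X)-P\varphi|\le\|\varphi\|_\nabla\, e+\beta e^2/2 .
\end{equation}
\end{lemma}
\begin{proof}
The first claim holds because $\mu_{G^*}=P$. Since $g(G^*,D^*)=0$, we have $g(G^*,D)=-\nabla(D-D^*)\circ G^*$, whose norm is $\|D-D^*\|_\nabla$. Now \eqref{eq:semidual} and \eqref{eq:grad} are the usual gradient inequalities for the $\alpha$-strongly convex and $\beta$-smooth function $R(\cdot,D)$ at the point $G^*$. Taylor's formula at $Y$ and the Cauchy--Schwarz inequality give \eqref{eq:taylor}.
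\end{proof}

Admissible functions, and differences of two of them, have $\beta$-Lipschitz gradients. Let $\cB=\{G:\|G\|\le2M/\alpha\}$, which contains $\id$. For $\eta\le1/\beta$ the map $x\mapsto x-\eta\nabla\psi_D(x)$ is $(1-\eta\alpha)$-Lipschitz, so
\[
\|G-\eta g(G,D)\|\le(1-\eta\alpha)\|G\|+2\eta M .
\]
Hence GDA, and GDmax with $\eta_t\le1/\beta$, stay in $\cB$. We also have $\|g(G,D)\|\le\beta\|G\|+2M$, which is at most $K_0:=2M(\beta/\alpha+1)$ on $\cB$.

\begin{lemma}[Lyapunov function for GDA]\label{lem:lyap}
Let $x_t=(G_t,D_t)\in L^2(\nu)\times H$ be the iterates of GDA, and set
\[
v_t=(a_t,b_t)=\frac{x_{t+1}-x_t}\eta,\qquad V_t=\frac{\|v_t\|^2}{\alpha}-R_S(x_t),\qquad \Gamma=V_0+\sup_\Theta J_S .
\]
Then
\begin{equation}\label{eq:V}
V_{t+1}\le V_t-\frac\eta2\|v_t\|^2,\qquad V_t\ge\frac{\|v_t\|^2}{2\alpha}-J_S(D_t).
\end{equation}
Moreover, for all $D^\dagger\in\Theta$, $T\ge1$ and $\tau=\eta T$,
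\begin{equation}\label{eq:basicineq}
V_T+J_S(D^\dagger)+\frac{\|D_T-D^\dagger\|_H^2}{2\tau}\le\frac{\|D^\dagger\|_H^2}{2\tau}+\frac{4\Gamma}{\alpha\tau}.
\end{equation}
\end{lemma}
\begin{proof}
Let $F=(g,-\xi_S)$ and $\kappa=M(1+2M/\alpha)$. On $\cB\times\Theta$, Assumption \ref{a1} gives
\[
\|g(G,D)-g(G',D')\|\le\beta\|G-G'\|+\kappa\|D-D'\|_H,\qquad\|\xi_S(G)-\xi_S(G')\|_H\le\kappa\|G-G'\|.
\]
So $F$ is $\ell$-Lipschitz there. Since $R_S$ is $\alpha$-strongly convex in $G$ and affine in $D$, we also have $\ip{F(x)-F(x')}{x-x'}\ge\alpha\|G-G'\|^2$. The projection is nonexpansive, and therefore
\[
\|v_{t+1}\|^2\le\|v_t-F(x_{t+1})+F(x_t)\|^2\le\|v_t\|^2-2\alpha\eta\|a_t\|^2+\ell^2\eta^2\|v_t\|^2 .
\]
The optimality condition for the projection reads
\begin{equation}\label{eq:proj}
\ip{\xi_S(G_t)-b_t}{D-D_{t+1}}_H\le0\qquad\text{for all }D\in\Theta .
\end{equation}
Taking $D=D_t$ gives $\ip{\xi_S(G_t)}{b_t}_H\ge\|b_t\|_H^2$. As $a_t=-g(x_t)$, smoothness yields
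\[
R_S(x_{t+1})\ge R_S(x_t)-\eta\|a_t\|^2+\eta\|b_t\|_H^2-\tfrac12\ell\eta^2\|v_t\|^2 .
\]
Combining the two estimates, we obtain
\[
V_{t+1}-V_t\le-\eta\bigl(1-\ell\eta/2-\ell^2\eta/\alpha\bigr)\|v_t\|^2\le-\tfrac\eta2\|v_t\|^2 .
\]
Strong convexity gives $R_S(x_t)\le J_S(D_t)+\|a_t\|^2/(2\alpha)$, which proves the second part of \eqref{eq:V}. The two parts together imply $\sum_{t\ge0}\eta\|v_t\|^2\le2\Gamma$.

Next, \eqref{eq:proj} with $D=D^\dagger$ gives
\[
\frac{\|D_{t+1}-D^\dagger\|_H^2-\|D_t-D^\dagger\|_H^2}{2\eta}\le\ip{b_t}{D_{t+1}-D^\dagger}_H\le R_S(G_t,D_{t+1})-R_S(G_t,D^\dagger).
\]
Here $R_S(G_t,D^\dagger)\ge J_S(D^\dagger)$. For $t<T$, convexity in $G$ and the monotonicity of $V_t$ give
\[
R_S(G_t,D_{t+1})\le R_S(x_{t+1})+\eta\|a_t\|\bigl(\|a_t\|+\ell\eta\|b_t\|_H\bigr)\le-V_T+\frac{\|v_{t+1}\|^2}\alpha+2\eta\|v_t\|^2 .
\]
Averaging over $t=0,\dots,T-1$ and using $2\eta\le1/\alpha$ proves \eqref{eq:basicineq}.
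\end{proof}

\begin{lemma}[Best responses approach the empirical solution]\label{lem:fejer}
Let $r_t=\|G_t-\widehat G\|$ and $\tau_t=\sum_{j<t}\eta_j$. Consider PPmax, or GDmax with $\eta_t\le1/(2\beta)$ and $2\delta+K_0^2\eta_t\le\alpha r_0^2$ for all $t$. Then
\[
r_t\le r_0\bigl(1-\tfrac\alpha8\min\{\tau_t,1\}\bigr).
\]
\end{lemma}
\begin{proof}
Put $\theta_t=1/(1+\alpha\tau_t)$, so that $1-\theta_t\ge\frac\alpha2\min\{\tau_t,1\}$. A proximal step on an $\alpha$-strongly convex function is a contraction with factor $1/(1+\alpha\eta_t)$. So PPmax has $r_t\le\theta_tr_0$. For GDmax, strong convexity of $R_S(\cdot,D_t)$ and then of $R_S(\cdot)$ gives
\[
\ip{g(G_t,D_t)}{G_t-\widehat G}\ge R_S(G_t)-\delta-R_S(\widehat G)+\tfrac\alpha2r_t^2\ge\alpha r_t^2-\delta .
\]
Hence $r_{t+1}^2\le(1-2\alpha\eta_t)r_t^2+\alpha\eta_tr_0^2$. Since $\prod_{j<t}(1-2\alpha\eta_j)\le\theta_t$, induction gives $r_t^2\le r_0^2(1+\theta_t)/2$. Thus $r_t\le r_0(1-(1-\theta_t)/4)$.
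\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}\label{app:oracle}
Fix $D^\dagger\in\Theta$ and define
\[
N_\tau=\sup_{\|\varphi\|_\tau\le1}(P_n-P)\varphi,\qquad
\varepsilon_\tau^2=\|D^\dagger-D^*\|_\nabla^2+\frac{\|D^\dagger\|_H^2+\Gamma}\tau+N_\tau^2 .
\]
We show that for every sample,
\begin{equation}\label{eq:path}
\|G_T-G^*\|^2+\|D_T-D^\dagger\|_\tau^2+\bigl|V_T+J_S(D^\dagger)\bigr|\le C\varepsilon_\tau^2 .
\end{equation}
Let $\varphi=D_T-D^\dagger$. We have $J_S(D^\dagger)-J_S(D_T)=J(D^\dagger)-J(D_T)-(P_n-P)\varphi$ and $\|D_T-D^*\|_\nabla^2\ge\frac12\|\varphi\|_\nabla^2-\|D^\dagger-D^*\|_\nabla^2$. So \eqref{eq:semidual} and \eqref{eq:V} give
\begin{equation}\label{eq:lowerV}
V_T+J_S(D^\dagger)\ge\frac{\|v_T\|^2}{2\alpha}+\frac{\|\varphi\|_\nabla^2}{4\beta}-\frac{\|D^\dagger-D^*\|_\nabla^2}{\alpha}-N_\tau\|\varphi\|_\tau .
\end{equation}
Inserting this in \eqref{eq:basicineq} yields
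\[
\frac{\|v_T\|^2}{2\alpha}+\frac{\|\varphi\|_\tau^2}{4\beta}\le C\varepsilon_\tau^2+N_\tau\|\varphi\|_\tau .
\]
Therefore $\|v_T\|+\|\varphi\|_\tau\le C\varepsilon_\tau$. By \eqref{eq:grad}, $\alpha\|G_T-G^*\|\le\|a_T\|+\|D_T-D^*\|_\nabla\le C\varepsilon_\tau$. The last term of \eqref{eq:path} is controlled from above by \eqref{eq:basicineq} and from below by \eqref{eq:lowerV}. This proves \eqref{eq:path}.

It remains to take expectations. The variable $N_\tau$ is the norm of an average of $n$ i.i.d.\ centered vectors in the dual of the Hilbert space $(H,\|\cdot\|_\tau)$. Hence $\E N_\tau^2=\cN(\tau)/n$. Strong convexity gives $|G^*(z)|\le(|z|+M)/\alpha$, so $\E|Y|^4\le C$. By Assumption \ref{a1}, for $\varphi\in H$ and $D\in\cD$,
\[
|\varphi(x)-\varphi(0)|\le C(1+|x|^2)\|\varphi\|_H,\qquad|D(x)-D(0)|\le C(1+|x|^2).
\]
The first bound gives $\cN(\tau)\le C\tau$. Since $a_0=0$ and $R_S(x_0)=0$, the two bounds also give
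\[
0\le\Gamma\le\|\xi_S(\id)\|_H^2/\alpha+R_S(\id)\le C\bigl(1+P_n|y|^2\bigr)^2 .
\]
Thus $\E\Gamma\le C$, and the theorem follows by taking the infimum over $D^\dagger$. \qed

\subsection{Smoothing Lemmas on the Torus}
We now work in the setting of Section \ref{sec:torus}. Convolution with a nonnegative smooth kernel shows that $\Theta$ is uniformly dense in $\cD$. So the suprema defining $R(G)$ and $R_S(G)$ may be taken over $\cD$, and
\begin{equation}\label{eq:excess}
\cE(G)=\bigl[R(G,D^*)-R^*\bigr]+\sup_{D\in\cD}(P-\mu_G)(D-D^*).
\end{equation}
The supremum is nonnegative, and the bracket lies between $\frac\alpha2\|G-G^*\|^2$ and $\frac\beta2\|G-G^*\|^2$.

Let $\Phi$ be the set of periodic functions with a $\beta$-Lipschitz gradient. Fix a real even Schwartz function $\chi$ whose Fourier transform is supported in the unit ball and equals $1$ near the origin. For $0<\rho\le1$, let $\varphi_\rho$ be the convolution of $\varphi$ with $\rho^{-d}\chi(\cdot/\rho)$. For $j=1,2$, put
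\[
U_j(\rho)^2=\sum_{q\in\mathbb Z^d,\ 0<|q|\le1/\rho}|q|^{-2j}\bigl|(P_n-P)e^{2\pi i\ip q\cdot}\bigr|^2 .
\]
Each squared Fourier coefficient has mean at most $1/n$. Since $d\ge5$, it follows that $\E U_j(\rho)^2\le C\rho^{2j-d}/n$.

\begin{lemma}\label{lem:smooth}
For $\varphi\in\Phi$ with zero mean,
\begin{gather*}
\|\varphi-\varphi_\rho\|_\infty\le C\rho^2,\quad\|\nabla(\varphi-\varphi_\rho)\|_\infty\le C\rho,\quad\|\nabla^2\varphi_\rho\|_\infty\le C,\quad\|\varphi_\rho\|_H\le C\rho^{2-m},\\
|(P_n-P)\varphi_\rho|\le C\min\{\|\varphi\|_\nabla U_1(\rho),\,U_2(\rho)\}.
\end{gather*}
Furthermore, $\|\nabla^j(D^*-D^*_\rho)\|_\infty\le C\rho^{s+2-j}$ for $j=0,1,2$, and $\|D^*_\rho\|_H\le C\rho^{s+2-m}$.
\end{lemma}
\begin{proof}
The kernel $\chi$ has integral one and all its higher moments vanish. The bounds in the uniform norm therefore follow from Taylor's formula. The function $\varphi_\rho$ has frequencies $|q|\le1/\rho$. By Parseval's identity, $\sum|q|^4|\hat\varphi(q)|^2\le C$, and $\sum|q|^2|\hat\varphi(q)|^2\le C\|\varphi\|_\nabla^2$ because $p\ge1/L$. These give the bound on $\|\varphi_\rho\|_H$ and, by Cauchy--Schwarz, the bounds on $(P_n-P)\varphi_\rho$. Finally, $D^*_r-D^*_{2r}$ has uniform norm at most $Cr^{s+2}$ and frequencies at most $1/r$. Its $H$-norm is thus at most $Cr^{s+2-m}$. Summing over $r=\rho,2\rho,4\rho,\dots$ up to scale one proves the last bound, since $m>s+2$.
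\end{proof}

\begin{lemma}\label{lem:overfit}
Let $h=n^{-1/d}$. There are constants $c_0,C_0>0$ with the following properties.
\begin{enumerate}
\item For every sample there is a periodic $\varphi_S$ with an $\alpha$-Lipschitz gradient such that $\|\nabla\varphi_S\|_\infty\le C_0h$ and $(P_n-P)\varphi_S\ge c_0h^2$.
\item On an event $\Omega$ of probability at least $0.9$, every $\varphi\in\Phi$ satisfies
\begin{equation}\label{eq:push}
(P_n-P)\varphi\le c_0h^2/4+C_0h\|\varphi\|_\nabla .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $r=h/(8L)$. Convolve the indicator of the $r$-neighborhood of $S$ with a fixed smooth probability density, rescaled to be supported in the ball of radius $r$. The result takes values in $[0,1]$, equals $1$ on $S$, and has first and second derivatives bounded by $C/r$ and $C/r^2$. Its support has $P$-measure at most $Ln(4r)^d\le1/2$. Multiplying it by a small constant times $r^2$ gives $\varphi_S$.

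For the second part, take $\rho=c_1h$ with $c_1$ so small that $2\|\varphi-\varphi_\rho\|_\infty\le c_0h^2/4$ for all $\varphi\in\Phi$. Then $\E U_1(\rho)^2\le Ch^2$. Markov's inequality and Lemma \ref{lem:smooth} give \eqref{eq:push}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}
The iterates stay in $\cB$, so for the upper bounds we may assume that $n$ is large. Let $\rho=n^{-1/(2s+d)}$. Then $\tau=\eta T$ lies in $[\rho^{2-2m},2\rho^{2-2m}]$. Take $D^\dagger=D^*_\rho$. By Lemma \ref{lem:smooth}, $\|\nabla^2(D^\dagger-D^*)\|_\infty\le\alpha/2$, so $D^\dagger\in\Theta$ by \eqref{eq:slack}.

\emph{Wasserstein error.} The Cauchy--Schwarz inequality for Fourier series gives
\[
\cN(\tau)\le C\sum_{q\ne0}\frac1{|q|^2+|q|^{2m}/\tau}\le C\rho^{2-d},
\]
where we split the sum at $|q|=1/\rho$. Note that $\rho^{2-d}/n=\rho^{2s+2}$. Put $\varepsilon=\varepsilon_\tau+\rho^{s+1}$. Together with Lemma \ref{lem:smooth}, we get $\E\varepsilon^2\le C\rho^{2s+2}$. For $T\le t\le2T$ the norms $\|\cdot\|_{\eta t}$ and $\|\cdot\|_\tau$ agree within a factor $\sqrt2$. Hence \eqref{eq:path} gives, for all these $t$ at once,
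\begin{equation}\label{eq:allt}
\|G_t-G^*\|^2+\|D_t-D^\dagger\|_\tau^2+|V_t+J_S(D^\dagger)|\le C\varepsilon^2 .
\end{equation}
This proves the bound on $W_2$. With \eqref{eq:V} it also bounds the speed:
\begin{equation}\label{eq:speed}
\frac1T\sum_{t=T}^{2T-1}\tau\|v_t\|^2\le2(V_T-V_{2T})\le C\varepsilon^2 .
\end{equation}

\emph{Excess risk.} Let $T\le t<2T$ and $\mu_t=\mu_{G_t}$, and take $\varphi\in\Phi$ with zero mean. By Lemma \ref{lem:smooth} and \eqref{eq:allt},
\[
(P-\mu_t)\varphi\le C\rho\varepsilon+CU_2(\rho)+(P_n-\mu_t)\varphi_\rho .
\]
For large $n$, the function $D^\dagger+\rho^s\varphi_\rho$ lies in $\Theta$ by \eqref{eq:slack}. Using it in \eqref{eq:proj} gives
\[
\rho^s(P_n-\mu_t)\varphi_\rho\le(P_n-\mu_t)(D_{t+1}-D^\dagger)+\|v_t\|\bigl(\|D_{t+1}-D^\dagger\|_H+\rho^s\|\varphi_\rho\|_H\bigr).
\]
In the first term on the right, write $P_n-\mu_t=(P_n-P)+(P-\mu_t)$. The first part is at most $N_\tau\|D_{t+1}-D^\dagger\|_\tau\le C\varepsilon^2$. The second is at most $C\varepsilon^2$ by \eqref{eq:taylor} and \eqref{eq:allt}. The factor multiplying $\|v_t\|$ is at most $C\varepsilon\sqrt\tau$, because $\rho^{s+2-m}\le\rho^{s+1}\sqrt\tau$. These bounds are uniform in $\varphi$, so \eqref{eq:excess} gives
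\[
\cE(G_t)\le C\Bigl(\rho\varepsilon+U_2(\rho)+\rho^{-s}\bigl(\varepsilon^2+\tau\|v_t\|^2\bigr)\Bigr).
\]
Average over $t$ using \eqref{eq:speed} and take expectations. Since $\E U_2(\rho)^2\le C\rho^{2s+4}$, the result is at most $C\rho^{s+2}$.

\emph{Optimality.} This is the standard argument \citep{Liang,NWB}, which we include because $\cE$ is specific to our game. Now let $1/\rho=\lceil n^{1/(2s+d)}\rceil$ and divide the torus into $\rho^{-d}$ cubes with corners $x_j$. Fix $u\in C_c^\infty((0,1)^d)$ with $\int u=0$ and $\int u^2=1$, and set $u_j=u((\cdot-x_j)/\rho)$. For a sign vector $\omega$, let $P_\omega$ have density $1+c_2\rho^s\sum_j\omega_ju_j$. If $c_2$ is small, then $P_\omega\in\cP_s$, and the $n$-sample laws for sign vectors differing in one place have Kullback--Leibler divergence at most $Cc_2^2n\rho^{2s+d}\le1/2$. Since $P_\omega u_j=c_2\omega_j\rho^{s+d}$, Assouad's lemma gives
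\[
\max_\omega\E\sum_j|(\mu_G-P_\omega)u_j|\ge c\rho^s .
\]
For any signs, the function $c\rho\sum_j\pm u_j$ is $1$-Lipschitz, and $c\rho^2\sum_j\pm u_j$ has an $\alpha$-Lipschitz gradient. Testing with the first gives the lower bound $c\rho^{s+1}$ for $W_1\le W_2$. Testing with the second, through \eqref{eq:slack} and \eqref{eq:excess}, gives $c\rho^{s+2}$ for $\cE$. \qed

\subsection{Proof of Theorem \ref{thm:window}}\label{app:window}
We work on the event $\Omega$ of Lemma \ref{lem:overfit} and take $\delta\le c_0h^2/4$. Let $\varphi_t=D_t-D^*$ and $\mu_t=\mu_{G_t}$. Comparing $D_t$ with $D^*+\varphi_S\in\cD$ gives $(P_n-\mu_t)(\varphi_t-\varphi_S)\ge-\delta$. By \eqref{eq:slack} and \eqref{eq:excess}, both $(P-\mu_t)\varphi_t$ and $(P-\mu_t)(-\varphi_S)$ are at most $\cE(G_t)$. Hence
\begin{equation}\label{eq:brover}
(P_n-P)\varphi_t\ge\tfrac34c_0h^2-2\cE(G_t).
\end{equation}

Let $\sigma=\sum_{t\in I}\eta_t\ge4$, and let $\bar\cE$ be the weighted average in the theorem. Divide $[0,\sigma)$ into consecutive intervals of lengths $\eta_t$, $t\in I$. Some iteration $i$ whose interval meets the first quarter has $\cE(G_i)\le4\bar\cE$. So does some iteration $j$ whose interval meets the last quarter. As $\eta_j\le1$,
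\[
\sigma':=\sum_{i\le t<j}\eta_t\ge\sigma/2-1\ge\sigma/4\ge1 .
\]
The weighted average of $\cE(G_t)$ over $i\le t<j$ is therefore at most $4\bar\cE$. Put $\bar\varphi=\sum_{i\le t<j}\eta_t\varphi_t/\sigma'\in\Phi$. Averaging \eqref{eq:brover} gives
\[
(P_n-P)\bar\varphi\ge\tfrac34c_0h^2-8\bar\cE .
\]
On the other hand, $\sum_{i\le t<j}\eta_tg(G_t,D_t)=G_i-G_j$. Using \eqref{eq:grad} and $\|G-G^*\|^2\le2\cE(G)/\alpha$, we obtain
\[
\|\bar\varphi\|_\nabla\le\frac{\|G_i-G_j\|}{\sigma'}+\frac\beta{\sigma'}\sum_{i\le t<j}\eta_t\|G_t-G^*\|\le C\sqrt{\bar\cE}.
\]
Now \eqref{eq:push} yields $c_0h^2/2\le8\bar\cE+Ch\sqrt{\bar\cE}$, and so $\bar\cE\ge ch^2$. \qed

\subsection{Proof of Theorem \ref{thm:schedule}}\label{app:schedule}
\emph{Part 1.} The set $\{D\in\cD:D(0)=0\}$ is convex and compact in the uniform norm. By Sion's minimax theorem, some $\widehat D\in\cD$ has $J_S(\widehat D)=R_S(\widehat G)$. Thus $\widehat D$ is a best response to $\widehat G$, and $g(\widehat G,\widehat D)=0$. Write
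\[
\widehat\mu=\mu_{\widehat G},\qquad\varphi=\widehat D-D^*,\qquad e=\|\widehat G-G^*\|,\qquad W=W_2(\widehat\mu,P)\le e .
\]
By \eqref{eq:grad}, $\|\varphi\|_\nabla\le\beta e$. Comparing $\widehat D$ with $D^*+\varphi_S$ and using \eqref{eq:taylor} gives
\[
(P_n-P)\varphi\ge c_0h^2-|(P-\widehat\mu)\varphi_S|-|(P-\widehat\mu)\varphi|\ge c_0h^2-Che-Ce^2 .
\]
On $\Omega$ the left side is at most $c_0h^2/4+Che$. Hence $e\ge ch$.

We now pass from $e$ to $W$. Strong convexity gives $R(\widehat G,D^*)-R^*\ge\alpha e^2/2$ and $R^*-R(\widehat G,\widehat D)\ge\alpha e^2/2$. Their sum is $(\widehat\mu-P)\varphi\ge\alpha e^2$. Since $\varphi$ is periodic, we may apply \eqref{eq:taylor} to a lift of an optimal coupling on the torus. This gives $(\widehat\mu-P)\varphi\le\beta eW+\beta W^2/2\le\frac32\beta eW$. Therefore $W\ge2\alpha e/(3\beta)\ge ch$ on $\Omega$.

For the converse, Lemma \ref{lem:smooth} gives
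\[
\cE(\widehat G)\le2\sup_{D\in\cD}|(P_n-P)D|\le C\bigl(h^2+U_2(h)\bigr).
\]
The right side has mean at most $Ch^2$, and $W^2\le2\cE(\widehat G)/\alpha$.

\emph{Part 2.} Write $\bar G=\sum_t\lambda_tG_t$ and $\gamma=\sum_t\lambda_t\min\{\tau_t,1\}$. We show that the output is inaccurate on one target if $\gamma$ is small, and on another if it is not.

For every sample, $\|G_t-\id\|\le C\min\{\tau_t,1\}$. For GDmax this holds because the iterates stay in $\cB$ and each step has length at most $K_0\eta_t$. The iterates of PPmax stay within distance $r_0=\|\nabla\widehat D\circ\widehat G\|\le C$ of $\widehat G$. On that ball $R_S$ is $C$-Lipschitz, so each proximal step has length at most $2C\eta_t$. Fix any $P_1\in\cP_s$ different from $\nu$. When the data come from $P_1$,
\begin{equation}\label{eq:under}
W_2(\mu_{\bar G},P_1)\ge W_2(\nu,P_1)-C\gamma .
\end{equation}

Now let the data come from $\nu\in\cP_s$, so that $G^*=\id$. By Part 1, $r_0=\|\widehat G-\id\|\ge ch$ on $\Omega$. The point $\widehat G(z)$ minimizes $x\mapsto|x-z|^2/2-\widehat D(x)$. Integrating this property against any lifted coupling of $\nu$ and $\widehat\mu$ shows that $W_2(\widehat\mu,\nu)=r_0$, because the terms in the periodic function $\widehat D$ cancel. If the constant in the condition $\eta_t,\delta\le ch^2$ is small enough, Lemma \ref{lem:fejer} applies on $\Omega$ and gives
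\begin{equation}\label{eq:over}
W_2(\mu_{\bar G},\nu)\ge r_0-\|\bar G-\widehat G\|\ge\alpha\gamma r_0/8\ge c\gamma h .
\end{equation}
The number $\gamma$ does not depend on the data. If it is below a small constant we use \eqref{eq:under}, and otherwise we use \eqref{eq:over}. The bound on the excess risk follows from $\cE(G)\ge\frac\alpha2W_2^2(\mu_G,P)$. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}
\emph{Part 1.} A function of unit Mat\'ern norm is continuously differentiable. It is also $1$-Lipschitz, because $2-2(1+r)e^{-r}\le r^2$. A quadratic form of unit Frobenius norm has gradient at most $2|x|$, and $\E|Z|^4\le3$. So Assumption \ref{a1} holds with $M=2$. Assumption \ref{a2} holds with $G^*(z)=Az$ and $D^*(x)=\frac12x^\top(I-A^{-1})x$. This function lies in $\Theta$ and has $\|D^*\|_H^2\le d/4$. Theorem \ref{thm:oracle} gives
\[
\E\|G_T-G^*\|^2\le C(d/\tau+\tau/n),
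\]
and $\sqrt{nd}\le\tau\le2\sqrt{nd}$.

\emph{Part 2.} In terms of $\psi_D$, the empirical objective is
\[
R_S(G,D)=\E\bigl[\psi_D(G(Z))-\ip Z{G(Z)}\bigr]-P_n\psi_D+\tfrac12+\tfrac12P_n|y|^2 .
\]
Let $G^\circ=\id/\beta$ and $B_S=-\frac1{2\beta}+\frac12+\frac{1-\alpha}2P_n|y|^2$. Every $D\in\cD$ satisfies $\frac\alpha2|x|^2\le\psi_D(x)-\psi_D(0)\le\frac\beta2|x|^2$. Hence $R_S(G^\circ)\le B_S$.

We show that no generator does much better. Let $K$ be the convex hull of $\pm y_1,\dots,\pm y_n$ and let $b=\beta-\alpha=7/4$. Define $D^\circ\in\cD$ by
\[
\psi_{D^\circ}(x)=\tfrac\alpha2|x|^2+\tfrac b2\operatorname{dist}(x,K)^2 .
\]
We first check that $R_S(G)\ge R_S(G,D^\circ)$ for all $G$, although $D^\circ$ need not lie in $H$. Write $\psi_{D^\circ}=\frac\beta2|x|^2-\zeta$. The function $\zeta$ is even and convex. Its gradient is $b$ times the projection onto $K$, so it is bounded and $b$-Lipschitz. Let $\zeta_\epsilon$ be its convolution with an even smooth probability density supported in the ball of radius $\epsilon$. Let $\vartheta\in C_c^\infty$ be even, with values in $[0,1]$, and equal to $1$ near the origin. Consider
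\[
\psi(x)=\tfrac{\beta-\epsilon}2|x|^2-(1-\epsilon)\,\vartheta(x/r)\,\zeta_\epsilon(x).
\]
As $\zeta_\epsilon$ has a bounded gradient, the terms of $\nabla^2\psi$ containing derivatives of $\vartheta$ are uniformly $O(1/r)$. The remaining terms form a matrix with eigenvalues in $[\alpha+3\epsilon/4,\beta-\epsilon]$. For large $r$, the function $|x|^2/2-\psi$ is therefore admissible. It is even, and it is a quadratic form plus a function in $C_c^\infty$, so it lies in $\Theta$. Letting $r\to\infty$ and then $\epsilon\to0$ proves the claim by dominated convergence.

For every $z$,
\[
\min_x\{\psi_{D^\circ}(x)-\ip zx\}=\min_{y\in K}\Bigl\{\frac b2|y|^2-\frac{|z+by|^2}{2\beta}\Bigr\}\ge-\frac{|z|^2}{2\beta}-\max_i|\ip z{y_i}| .
\]
Also $P_n\psi_{D^\circ}=\frac\alpha2P_n|y|^2$. Hence $R_S(\widehat G)\ge B_S-w$, where the Gaussian maximal inequality gives
\[
w:=\E_Z\max_i|\ip Z{y_i}|\le\max_i|y_i|\sqrt{2\log(2n)/d}.
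\]
Strong convexity now yields $\frac\alpha2\|\widehat G-G^\circ\|^2\le w$.

By Gaussian concentration, $\max_i|y_i|\le8$ with probability at least $1-ne^{-d/2}\ge1-e^{-d/4}$. On this event
\[
\|\widehat G-\id/2\|^2\le64\sqrt{2\log(2n)/d}\le1/16,
\]
provided that $c$ is small. Thus $\|\widehat G\|\le3/4$ and $r_0=\|\id-\widehat G\|\in[1/4,3/4]$. Lemma \ref{lem:fejer} then applies to PPmax, and to GDmax with $\eta_t,\delta\le c$, however the stepsizes are chosen. Every iterate, and hence every convex combination $\bar G$, has norm at most $\|\widehat G\|+r_0\le3/2$. Since $\E|Y|^2\ge4$, we conclude that
\[
W_2(\mu_{\bar G},P)\ge(\E|Y|^2)^{1/2}-\|\bar G\|\ge1/2 .
\]
This completes the proof. \qed

\end{document}
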